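# Large deviations of Gaussian quasi-likelihood estimation for the ergodic square-root diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error probabilities of the Gaussian quasi-maximum likelihood estimator of the square-root diffusion are determined on the logarithmic scale, for $n$ high-frequency observations over a period $T$. Although the estimator is asymptotically efficient, its Bahadur efficiency is zero: the drift and diffusion parts have large deviations of speed $\sqrt T$ and $\sqrt n$, instead of $T$ and $n$. The cause is a single transition starting near the origin. The rate functions are explicit, and so is the threshold, of order $T^{1/6}$ standard deviations, at which the Gaussian tail of the drift estimator breaks down. A closed-form correction attains Bahadur's bound without changing the limit distribution.

*Keywords:* CIR process; Gaussian quasi-likelihood; Large and moderate deviations; Bahadur efficiency

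## 1. Introduction

### 1.1. Objective

Consider the square-root, or Cox–Ingersoll–Ross (CIR), diffusion
$$dX_t=(\alpha-\beta X_t)\,dt+\sqrt{\gamma X_t}\,dw_t,$$
observed at $t_j=jh$, $0\le j\le n$, where $h=h_n\to0$ and $T:=nh\to\infty$. Write $\rho=(\alpha,\beta)$ and $\theta=(\rho,\gamma)$, denote the true value by $\theta_0$, and put
$$\nu:=2\alpha_0/\gamma_0,\qquad K:=\nu\sqrt{\beta_0/(\nu-1)}.$$

Cheng, Hufnagel and Masuda [4] studied the Gaussian quasi-likelihood function (GQLF) built on the exact conditional mean and variance. For $2\alpha>5\gamma$ they showed that its maximizer, the GQMLE $\hat\theta_n$, and two one-step versions are asymptotically normal, with efficient covariance for the drift. They remarked that this is somewhat unexpected, since the transitions are noncentral chi-square. We ask how far into the tails the efficiency persists: how large must an error be before the estimator reveals that the transitions are not Gaussian?

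The closest earlier results are the following.

- For *continuous* observation, the maximum likelihood estimator of $\rho$ has large deviations of speed $T$ ([18], [8]) and Gaussian moderate deviations ([11], [9]).
- For *high-frequency* observation, local asymptotic normality for $\rho$ was proved in [2] and extended to all $\nu>1$ in [14]. For uniformly elliptic diffusions, [17] gives polynomial tail bounds for quasi-likelihood estimators. Large deviations of speed $n$ for realized variance go back to [7].

These results suggest that the GQMLE should behave in the tails like the continuous-time estimator. It does not. Suppose that $\nu>1$ and, for instance, that $T$ grows like a power of $n$. We prove that, for $r>1$ with $r\rho_0$ in the parameter space,
$$\mathbb P(\hat\alpha_n\ge r\alpha_0)=\exp\Big\{-(1+o(1))\,Kr\sqrt{(r-1)T}\Big\}.\tag{1.1}$$
This follows from a full large deviation principle (LDP), whose rate function is finite inside the parameter space only on a half-line. We also show that the Gaussian tail of $\hat\alpha_n$ is logarithmically correct up to
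$$\frac32\Big(\frac{2\nu^3\beta_0T}{\nu-1}\Big)^{1/6}\tag{1.2}$$
standard deviations and no further, and that $\hat\gamma_n$ has large deviations of speed $\sqrt n$.

The mechanism is simple. From a state of order $h$, a step of size $\gamma_0hz/2$ has probability about $e^{-z}$. The GQLF charges it an amount of order $z^2/\alpha$, which depends on the drift. So one step with $z\asymp\sqrt T$ weighs as much as the rest of the sample.

Competition between a Gaussian deviation and one large summand is classical for independent Weibull-type variables ([13], [3]), and the shape of the rate function in Theorem 2.4(ii) is familiar from there. A speed $\sqrt n$ with a different cause, a long gap in random sampling times, was found for the Hayashi–Yoshida estimator in [19].

Section 1.2 collects exponential estimates. Section 2 treats the GQMLE, the one-step estimators, and an explicit estimator with optimal exponents. Section 3 evaluates the threshold (1.2).

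### 1.2. Preliminaries

Throughout, $\Theta=\Theta_\rho\times\Theta_\gamma$ is a bounded convex open set containing $\theta_0$, with closure in $(0,\infty)^3$. We assume that $\nu>1$ and, as in [4], that $X$ is stationary. Then $X$ is positive and reversible. For $2\alpha>\gamma$ let
$$I(\theta):=\frac1\gamma\begin{pmatrix}2\beta/(2\alpha-\gamma)&-1\\-1&\alpha/\beta\end{pmatrix},\qquad I:=I(\theta_0),\qquad |u|_I^2:=u^\top Iu.$$
Define $\mathcal K_1(\rho):=\frac12(\rho-\rho_0)^\top I(\rho,\gamma_0)(\rho-\rho_0)$ on $\mathcal D:=\{2\alpha>\gamma_0,\ \beta>0\}$, and $\mathcal K_1:=\infty$ elsewhere.

We use the large deviation terminology of [6]. The positive constants $c$ and $C$, and those implicit in the pathwise bounds $\lesssim$ and $O(\cdot)$, do not depend on $n$, $j$ or $\theta\in\overline\Theta$. Estimates are meant for large $n$, and sums run over $1\le j\le n$. We call $Y_n$ *exponentially small* if for every $\delta>0$ there is $c>0$ with $\mathbb P(|Y_n|>\delta)\le e^{-cT}$.

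Rescaling $X$ rescales $\alpha$ and $\gamma$ by the same factor. **In the lemmas and in all proofs we therefore take $\gamma_0=2$ and $\alpha_0=\nu$.** With $\mathbf e:=(1,0)^\top$ we then have
$$I^{-1}\mathbf e=2\nu^2K^{-2}\rho_0.\tag{1.3}$$

Let $\ell_\beta:=(1-e^{-\beta h})/\beta$, $q:=e^{-\beta_0h}$, and
$$Z_j:=X_{t_j}/\ell_{\beta_0},\qquad\lambda_j:=qZ_{j-1},\qquad\xi_j:=Z_j-\lambda_j-\nu,\qquad v_j(a):=2\lambda_j+a,\qquad v_j:=v_j(\nu).$$
The variable $Z_0$ is gamma distributed with shape $\nu$ and rate $1-q$. By [5], the conditional density of $Z_j$ given the past is
$$(z/\lambda_j)^{(\nu-1)/2}e^{-\lambda_j-z}\,\mathsf I_{\nu-1}(2\sqrt{\lambda_jz})\ \ge\ e^{-\lambda_j-z}z^{\nu-1}/\Gamma(\nu),\tag{1.4}$$
where $\mathsf I$ is the modified Bessel function. Write $\mathbb E^{j-1}$ for the conditional expectation. Then $\xi_j$ has conditional mean $0$ and conditional variance $v_j>1$, and for $|t|<1$,
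$$\psi_j(t):=\log\mathbb E^{j-1}e^{t\xi_j}=\frac{\lambda_jt^2}{1-t}-\nu\{t+\log(1-t)\}\le\frac{v_jt^2}{2(1-|t|)}.\tag{1.5}$$
In particular,
$$\mathbb E^{j-1}\exp\{|\xi_j|/(2\sqrt{v_j})\}\le C.\tag{1.6}$$

The first lemma is Nagaev's truncation argument [13] in martingale form; compare [10].

**Lemma 1.1.** *Let $Y_j\ge0$ be adapted, and let $k,x,V>0$. Put $S=\sum(Y_j-\mathbb E^{j-1}Y_j)$ and $V_m=\sum_{j\le m}\mathbb E^{j-1}(Y_j^2e^{k\sqrt{Y_j}})$. For $0\le t\le k/\sqrt x$,*
$$\mathbb P(S\ge x,\,V_n\le V)\le e^{-tx+t^2V/2}+Vx^{-2}e^{-k\sqrt x},\qquad\mathbb P(S\le-x,\,V_n\le V)\le e^{-x^2/(2V)}.$$

*Proof.* Since $V_j$ is predictable, the conditional Markov inequality gives
$$\sum\mathbb P(Y_j>x,\,V_j\le V)\le Vx^{-2}e^{-k\sqrt x}.$$
Next, $t(Y\wedge x)\le k\sqrt Y$ implies $e^{t(Y\wedge x)}\le1+tY+\frac12t^2Y^2e^{k\sqrt Y}$. Hence $\exp\{t\sum(Y_j\wedge x-\mathbb E^{j-1}Y_j)-t^2V_n/2\}$ has mean at most one, and the first bound follows. For the second, use $e^{-sY}\le1-sY+s^2Y^2/2$ with $s=x/V$. ∎

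Let $\eta:=h^{1/3}$ and
$$A_n:=\frac1n\sum(X_{t_{j-1}}+\eta),\qquad B_n:=\frac1n\sum\frac1{X_{t_{j-1}}+\eta}.\tag{1.7}$$
By Jensen's inequality, $A_nB_n>1$ almost surely. The next lemma is a discrete version of the upper bound in [8, Lemma 3.1]. Time reversal is used to cancel boundary terms, in the manner of [12].

**Lemma 1.2.** *The vector $\rho_n^\circ:=(A_nB_n,B_n)/(A_nB_n-1)$ satisfies the LDP upper bound with speed $T$ and good rate function $\mathcal K_1$. In particular, $A_n-\nu/\beta_0$ and $B_n-\beta_0/(\nu-1)$ are exponentially small.*

*Proof.* Let $\mathcal A$ be the generator of $X$. For $\phi\in C^1(0,\infty)$ and $f=\exp\int\phi$, put
$$V_\phi:=\mathcal Af/f=(\nu-\beta_0x)\phi+x(\phi'+\phi^2).$$
The variable $f(X_T)f(X_0)^{-1}\exp\{-\int_0^TV_\phi(X_t)dt\}$ is the terminal value of a positive local martingale, so its mean is at most one. By reversibility the same holds with $X_0$ and $X_T$ interchanged. The Cauchy–Schwarz inequality then gives $\mathbb E\exp\{-\int_0^TV_\phi(X_t)dt\}\le1$.

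For $\rho\in\mathcal D$ set $p=(\alpha-\nu)/2$, $u=(\beta-\beta_0)/2$, and
$$F_\rho(A,B):=\nu u+\beta p-u(\beta_0+u)A-p(\nu-1+p)B.$$
For $\phi(x)=p\,\omega(x)/x-u$ we find
$$V_\phi=\frac px\{(\nu-1)\omega+p\omega^2+x\omega'\}+u(\beta_0+u)x-\nu u-\beta p\omega.$$
Given $\delta>0$, we can choose $\omega$ so that, for all small $\eta$,
$$-V_\phi(x)\ge F_\rho\big(x,(x+\eta)^{-1}\big)-\delta(x+\eta)^{-1}.$$
If $p\le0$, take $\omega=1$. If $p>0$, take $\delta'$ small and let $\omega$ be nondecreasing, zero near the origin, equal to one on $[\delta',\infty)$, and such that $x\omega'\le\delta'$. Then $1/x\le(1+o(1))/(x+\eta)$ on the support of $\omega$, and $1-\omega\le2\delta'/(x+\eta)$, which gives the inequality.

With $A^c=T^{-1}\int_0^TX_tdt$ and $B^c=T^{-1}\int_0^T(X_t+\eta)^{-1}dt$, we obtain
$$\mathbb E\exp\{T(F_\rho(A^c,B^c)-\delta B^c)\}\le1.$$
A choice with $p,u<0$ gives exponential tightness. Chebyshev's inequality then gives the upper bound for $(A^c,B^c)$, with good rate function $F:=\sup_{\rho\in\mathcal D}F_\rho$.

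By Itô's formula,
$$\int_0^Tg(X_t)dt-h\sum g(X_{t_{j-1}})=\sum\int_{t_{j-1}}^{t_j}(t_j-t)\big\{\mathcal Ag(X_t)dt+g'(X_t)\sqrt{2X_t}\,dw_t\big\}.\tag{1.8}$$
For $g=(x+\eta)^{-1}$, the drift part is $O(Th\eta^{-2})=O(Th^{1/3})$ and the martingale has bracket $O(Th^2\eta^{-3})=O(Th)$. For $g=x$, the corresponding bounds are $O(Th(1+A^c))$ and $O(Th^2A^c)$. By the exponential martingale inequality, $(A_n,B_n)$ is exponentially equivalent to $(A^c,B^c)$.

If $AB>1$, then $F_\rho(A,B)$ is a concave quadratic in $\rho$. Its maximum is attained at $\rho=(AB,B)/(AB-1)$ and equals $\mathcal K_1(\rho)$. If $AB=1$, then $F=\infty$, as is seen by taking $\alpha=1+\beta A$ and $\beta\to\infty$. The contraction principle completes the proof. ∎

Let $N:=h^{-3/4}$, $\chi_j:=\mathbf 1\{Z_{j-1}\le N\}$, $g_j:=(v_j^{-1},-h/2)^\top$, and
$$\Gamma_n:=\frac1T\sum v_jg_jg_j^\top,\qquad\tau_n:=h\operatorname{tr}\Gamma_n=\frac1n\sum\Big(\frac1{v_j}+\frac{h^2v_j}4\Big)\ge h,$$
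$$R_n:=\frac1T\sum\Big(\frac1{v_j}+h\Big)\Big(\frac{|\xi_j|}{v_j}+\frac1{v_j}+h\Big)\ge\frac1T\sum v_j^{-2}.$$

**Lemma 1.3.** *The variables $T^{-1}\sum\chi_j/v_j$, $\Gamma_n-I$ and $R_n$ are exponentially small. Moreover, for every $\delta>0$ there is $c>0$ such that $\mathbb P(\tau_n>\delta)\le e^{-cn}$.*

*Proof.* Put $p=(\nu-1)/2$. Integrating the Laplace transform of $Z_j$ gives
$$\mathbb E^{j-1}Z_j^{-p}=\frac1{\Gamma(p)}\int_0^1s^{p-1}(1-s)^pe^{-\lambda_js}ds\le(\lambda_j+p)^{-p}\le Z_{j-1}^{-p}\Big(1+Ch-\frac c{v_j}\Big).$$
Thus $f(z)=z^{-p}+N^{-p}$ satisfies
$$\frac{\mathbb E^{j-1}f(Z_j)}{f(Z_{j-1})}\le1+\frac{Ch-c/v_j}{1+(Z_{j-1}/N)^p}\le\exp\Big\{-\frac{c\chi_j}{4v_j}+o(h)\Big\}.$$
For the last step, note that $hN\to0$. Hence $Ch\le c/(2v_j)$ when $\chi_j=1$. Also, the numerator is positive only when $Z_{j-1}\gtrsim1/h$, and there the denominator tends to infinity uniformly. Iterating, and using reversibility as in Lemma 1.2, we get
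$$\mathbb E\exp\Big(c\sum\chi_j/v_j\Big)\le e^{o(T)}.\tag{1.9}$$
The shift of index under reversal is harmless because the summands are bounded. This proves the first assertion.

We have $hv_j/2=(1+O(h))(X_{t_{j-1}}+\nu h/2)$, and $X_{t_{j-1}}\gtrsim h^{1/4}\gg\eta$ when $\chi_j=0$. Therefore
$$2\Gamma_{n,11}=(1+o(1))B_n+O\Big(T^{-1}\sum\chi_j/v_j\Big),\qquad2\Gamma_{n,22}=(1+o(1))A_n+o(1),\qquad2\Gamma_{n,12}=-1,$$
and Lemma 1.2 applies.

By (1.6) and Jensen's inequality, the $j$th summand $Y_j$ of $TR_n$ satisfies $\mathbb E^{j-1}e^{Y_j/4}\le\exp\{C(v_j^{-3/2}+h^{3/2})\}$. Moreover,
$$T^{-1}\sum v_j^{-3/2}\le T^{-1}\sum\chi_j/v_j+CN^{-1/2}\Gamma_{n,11},$$
which is exponentially small. Hence so is $R_n$.

Finally, (1.5) with $t=(1-q)/2$ gives $\mathbb E^{j-1}e^{tZ_j}\le(1-t)^{-\nu}e^{(t-t^2)Z_{j-1}}$, while $\mathbb Ee^{tZ_0}=2^\nu$. So $\mathbb E\exp(t^2\sum Z_{j-1})\le e^{CT}$. Since $t\asymp h$, $T=o(n)$ and $\sum(1-\chi_j)/v_j=o(n)$, this bound and (1.9) prove the assertion on $\tau_n$. ∎

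## 2. Gaussian quasi-likelihood

The conditional mean and variance of $X_{t_j}$ under $\theta$ are
$$\mu_{j-1}(\rho)=e^{-\beta h}X_{t_{j-1}}+\alpha\ell_\beta,\qquad\sigma_{j-1}^2(\theta)=\gamma\ell_\beta\big(e^{-\beta h}X_{t_{j-1}}+\alpha\ell_\beta/2\big).$$
Up to an additive constant, the GQLF of [4] is
$$\mathbb H_n(\theta)=-\frac12\sum\Big\{\log\sigma_{j-1}^2(\theta)+\frac{(X_{t_j}-\mu_{j-1}(\rho))^2}{\sigma_{j-1}^2(\theta)}\Big\}.$$
The GQMLE $\hat\theta_n=(\hat\rho_n,\hat\gamma_n)$ is any measurable maximizer over $\overline\Theta$. Let $\bar\alpha$ be the largest value of $\alpha$ on $\overline\Theta_\rho$.

It is convenient to use the coordinates $(a,b,\kappa)$ defined by
$$1-hb=e^{-(\beta-\beta_0)h},\qquad a=\frac{\alpha\ell_\beta}{(1-hb)\ell_{\beta_0}},\qquad\kappa=\frac{\gamma(1-hb)\ell_\beta}{2\ell_{\beta_0}}.$$
They equal $(\alpha,\beta-\beta_0,\gamma/2)+O(h)$ in $C^2(\overline\Theta)$, with no error at $\beta=\beta_0$. Put $\tilde v_j:=v_j(a)$ and $d_j:=\nu-a+hb(\lambda_j+a)$. Then, with $C_n$ free of $\theta$,
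$$\mathbb H_n=C_n-\frac12\sum\log\tilde v_j-\frac n2\Big\{\log\kappa+\frac{\kappa_n(\rho)}\kappa\Big\},\qquad\kappa_n(\rho):=\frac1n\sum\frac{(\xi_j+d_j)^2}{\tilde v_j}.\tag{2.1}$$
With $\Delta:=|\rho-\rho_0|$, we have
$$\tilde v_j\asymp v_j,\qquad|\tilde v_j^{-1}-v_j^{-1}|\lesssim\Delta v_j^{-2},\qquad|d_j|\lesssim\Delta(1+hv_j).\tag{2.2}$$

### 2.1. Expansion of the quasi-score

We consider errors of size $\epsilon=\epsilon_n\in(0,1]$, where $T\epsilon^2\to\infty$ and either $T\epsilon^3\to0$ or $T\epsilon^3\ge1$. The associated speed is
$$s_n:=\min\big(T\epsilon^2,\sqrt{T\epsilon}\,\big)\le\sqrt T.$$
Events $G_n$ are *negligible* if $s_n^{-1}\log\mathbb P(G_n)\to-\infty$. Variables $Y_n$ are negligible, written $o_e(1)$, if $\{|Y_n|>\delta\}$ is negligible for every $\delta>0$. Exponentially small variables are negligible, and so is the product of a negligible and an exponentially tight variable. Define
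$$M_n:=\frac1T\sum g_j\xi_j,\qquad W_n(a):=\frac1{2T}\sum\frac{\xi_j^2-v_j}{v_j(a)^2},$$
$$Q_n(a):=\frac1n\sum\frac{\xi_j^2-v_j}{v_j(a)},\qquad L_n:=\frac1T\sum\frac{\xi_j^2+v_j}{v_j^3}.$$
For $a'\le a$ in a compact subset of $(0,\infty)$,
$$|W_n(a)-W_n(a')|\lesssim(a-a')L_n,\qquad W_n(a)\le W_n(a')+CR_n.\tag{2.3}$$

**Lemma 2.1.** *Fix $a>0$. The following hold at speed $s_n$.*

1. *If $T\epsilon^3\to0$, then $W_n(a)/\epsilon$ is negligible. If $T\epsilon^3\ge1$, its negative part is negligible, and*
$$\limsup s_n^{-1}\log\mathbb P(W_n(a)\ge y\epsilon)\le-a\sqrt{2y},\qquad y>0.$$
2. *$Q_n(a)/\epsilon$ is negligible.*
3. *$L_n$ is exponentially tight, and it is negligible if $\epsilon\to0$.*
4. *$M_n/\epsilon$ is exponentially tight, and it is negligible if $T\epsilon^3\to\infty$.*

*Proof.* Since $v_j(a)\ge a$, Hölder's inequality, (1.5) and (1.6) give
$$\mathbb E^{j-1}\big(Y_j^2e^{k\sqrt{Y_j}}\big)\lesssim\begin{cases}v_j^{-2}&\text{if }Y_j=\xi_j^2/v_j(a)^2,\ k<a,\\1&\text{if }Y_j=\xi_j^2/v_j(a),\ k<\sqrt a.\end{cases}\tag{2.4}$$

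For part 1, apply Lemma 1.1 with $x=2yT\epsilon$ and $V=\delta T$. Here $\delta>0$ is arbitrary, because $R_n$ is exponentially small. Note that $Vx^{-2}\to0$. The lower tail is bounded by $\exp(-2y^2T\epsilon^2/\delta)+e^{-cT}$. If $T\epsilon^3\to0$, then $t=x/V$ is admissible, and the upper tail obeys the same bound plus the negligible term $e^{-k\sqrt x}$. If $T\epsilon^3\ge1$, take $t=k/\sqrt x$. Then $t^2V\lesssim\delta/\epsilon\le\delta s_n$, and it remains to let $\delta\downarrow0$ and $k\uparrow a$.

For part 2, take $x=yn\epsilon$, $V=Cn$ and $t=\min(x/V,k/\sqrt x)$. The resulting exponent is of order $\min(n\epsilon^2,\sqrt{n\epsilon})\ge s_n/\sqrt h$.

For part 3, note that $\xi_j^2/v_j^3\le\xi_j^2/v_j^2$ and that the compensator of $L_n$ is at most $2R_n$. The argument of part 1 with $\epsilon=1$ therefore gives $\limsup T^{-1/2}\log\mathbb P(L_n\ge y)\le-\nu\sqrt y$.

For part 4, (1.5) shows that for a unit vector $l$ and $0<t\le1/4$,
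$$\mathbb E\exp\{tT\,l^\top M_n-t^2T\operatorname{tr}\Gamma_n\}\le1.\tag{2.5}$$
Hence $\mathbb P(|M_n|>y\epsilon)\le4e^{-cT\epsilon^2\min(y,y^2)}+e^{-cT}$. ∎

**Lemma 2.2.** *Uniformly on $\overline\Theta_\rho$, we have $\kappa_n(\rho)=1+o_e(1)(\epsilon+\Delta)$. Uniformly over those $\theta\in\overline\Theta$ for which $\partial_\gamma\mathbb H_n(\theta)=0$,*
$$\frac\kappa T\,\partial_\rho\mathbb H_n(\theta)=M_n+W_n(\alpha)\mathbf e-I(\rho-\rho_0)+o_e(1)(\epsilon+\Delta).$$

*Proof.* By (2.2) and the Cauchy–Schwarz inequality,
$$|\kappa_n(\rho)-1-Q_n(\nu)|\lesssim\Delta\Big\{h|W_n(\nu)|+\tau_n+\sqrt{(1+Q_n(\nu))\tau_n}\Big\}.$$
This proves the first claim. Differentiation of (2.1) gives
$$\begin{aligned}\kappa\,\partial_a\mathbb H_n&=(1-hb)\sum\frac{\xi_j+d_j}{\tilde v_j}+\frac12\sum\Big\{\frac{(\xi_j+d_j)^2}{\tilde v_j^2}-\frac\kappa{\tilde v_j}\Big\},\\ \kappa\,\partial_b\mathbb H_n&=-\frac h2\sum(\xi_j+d_j)-\frac{ha}2\sum\frac{\xi_j+d_j}{\tilde v_j}.\end{aligned}\tag{2.6}$$
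Let $\varphi:=(a-\nu,b)^\top=\rho-\rho_0+O(h\Delta)$. Since $d_j=-v_jg_j^\top\varphi+O(h\Delta)$, the bounds (2.2) yield
$$\frac1T\sum\binom{\tilde v_j^{-1}}{-h/2}(\xi_j+d_j)=M_n-\Gamma_n\varphi+O(\Delta R_n).$$
The expression in braces in (2.6) equals
$$\frac{\xi_j^2-v_j}{\tilde v_j^2}+\frac{2\xi_jd_j+d_j^2+\nu-a}{\tilde v_j^2}+\frac{1-\kappa}{\tilde v_j}.$$
Its sum divided by $2T$ is therefore $W_n(a)+O(\Delta R_n+|\kappa-1|\,|\Gamma_n|)$.

When $\partial_\gamma\mathbb H_n=0$, we have $\kappa=\kappa_n(\rho)$ and $\partial_\rho\mathbb H_n=(\mathrm{Id}+O(h))\partial_{(a,b)}\mathbb H_n$. By (2.3), $W_n(a)=W_n(\alpha)+O(h\Delta L_n)$ and $|W_n(a)|\le|W_n(\nu)|+C\Delta L_n$. Lemmas 1.3 and 2.1 now show that every remainder is $o_e(1)(\epsilon+\Delta)$. ∎

The non-Gaussian lower bounds all come from the event
$$E_n(z):=\{Z_0\le h,\ z\le Z_1\le z+1\},\qquad\mathbb P(E_n(z))\ge c\,h^{2\nu}e^{-z}\quad(z\ge1),\tag{2.7}$$
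where the estimate follows from (1.4). To discard the factor $h^{2\nu}$ we will assume
$$\log(1/h)=o\big(\sqrt{T\epsilon}\,\big).\tag{2.8}$$
When $T\epsilon^3\ge1$, this holds as soon as $T\ge n^c$ for some $c>0$.

Suppose that $T\epsilon^3\ge1$ and that (2.8) holds. Fix $y>0$ and let $\mathbb P':=\mathbb P(\,\cdot\mid E_n(y\sqrt{T\epsilon}))$. The conditioning event has probability at least $e^{-(y+o(1))s_n}$, so negligible variables tend to zero in $\mathbb P'$-probability. Moreover,
$$W_n(a)/\epsilon\to y^2/(2a^2)\quad\text{in }\mathbb P'\text{-probability}.\tag{2.9}$$
Indeed, the summand $j=1$ gives the limit. Under $\mathbb P'$ the other summands of $W_n(a)$ form a martingale with bracket $O(R_n/T)$, and $T\epsilon^2\to\infty$, so Lenglart's inequality disposes of them. If $\epsilon=1$, the second inequality in (2.3) makes (2.9) locally uniform in $a$.

### 2.2. Deviations for joint GQMLE

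Let $\Pi$ be the projection onto $\overline\Theta_\rho$ for the norm $|\cdot|_I$. Put $\rho^*(t):=\Pi((1+t)\rho_0)$, and
$$t(\rho):=\inf\{t\ge0:\rho^*(t)=\rho\},\qquad J(\rho):=K\frac\alpha{\alpha_0}\sqrt{t(\rho)},$$
with $\inf\emptyset=\infty$. Inside $\Theta_\rho$ this means that
$$J(r\rho_0)=Kr\sqrt{r-1}\quad(r\ge1),\qquad J=\infty\ \text{ off this half-line}.$$

**Theorem 2.3.** *If $\log(1/h)=o(\sqrt T)$, then $\hat\rho_n$ satisfies the LDP on $\overline\Theta_\rho$ with speed $\sqrt T$ and rate function $J$. In particular, (1.1) holds. The upper bound needs no condition on $h$.*

*Proof.* By Lemma 2.2, outside a negligible event $\hat\gamma_n$ is an interior point of $\Theta_\gamma$, so that $\partial_\gamma\mathbb H_n(\hat\theta_n)=0$. By convexity, $\partial_\rho\mathbb H_n(\hat\theta_n)^\top(\rho-\hat\rho_n)\le0$ for all $\rho\in\overline\Theta_\rho$. Put $U_n(a):=2\nu^2K^{-2}W_n(a)$. By Lemma 2.2 and (1.3), this variational inequality says that
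$$\hat\rho_n=\Pi\Big(\rho_0+I^{-1}M_n+U_n(\hat\alpha_n)\rho_0+o_e(1)(\epsilon+|\hat\rho_n-\rho_0|)\Big).\tag{2.10}$$
Now take $\epsilon=1$. Then $M_n$ is negligible. So is the negative part of $U_n(\hat\alpha_n)$, because $U_n(\hat\alpha_n)\ge U_n(\bar\alpha)-CR_n$. Since $\Pi$ is Lipschitz,
$$\hat\rho_n=\rho^*\big(U_n(\hat\alpha_n)^+\big)+o_e(1).\tag{2.11}$$

*Upper bound.* The sets $\{t(\cdot)\le t\}=\rho^*([0,t])$ are compact, so $J$ is lower semicontinuous. Fix $\rho$ and $0<t<t(\rho)$, and let $\delta$ be small. By (2.11), outside a negligible event, $|\hat\rho_n-\rho|<\delta$ forces $U_n(\hat\alpha_n)>t$. By (2.3) it then forces $U_n(\alpha-\delta)>t-\delta$. Lemma 2.1 gives
$$\limsup T^{-1/2}\log\mathbb P(|\hat\rho_n-\rho|<\delta)\le-K\frac{\alpha-\delta}\nu\sqrt{t-\delta}.$$
Let $\delta\downarrow0$ and $t\uparrow t(\rho)$, and use the compactness of $\overline\Theta_\rho$.

*Lower bound.* The upper bound implies consistency, which settles the point $\rho_0$. Suppose that $0<t:=t(\rho)<\infty$, and take $y=J(\rho)$ in (2.9). Under $\mathbb P'$ we have $U_n(a)\to t\alpha^2/a^2$ locally uniformly, so $\hat\rho_n-\rho^*(t\alpha^2/\hat\alpha_n^2)\to0$. The equation $\rho'=\rho^*(t\alpha^2/\alpha'^2)$ is the first-order condition for maximizing the strictly concave function
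$$\rho'\mapsto-\tfrac12|\rho'-\rho_0|_I^2-y^2/(2\alpha')$$
over $\overline\Theta_\rho$. Its only solution is therefore $\rho'=\rho$. By compactness, $\hat\rho_n\to\rho$ in $\mathbb P'$-probability, and (2.7) gives the lower bound. ∎

The next theorem covers the range between the central limit theorem and Theorem 2.3.

**Theorem 2.4.** *Let $\epsilon\to0$ and $T\epsilon^2\to\infty$. In cases (ii) and (iii) assume (2.8). Then $(\hat\rho_n-\rho_0)/\epsilon$ satisfies the LDP with the following speed and good rate function.*

| Case | Size of error | Speed | Rate function at $u$ |
|---|---|---|---|
| (i) | $\epsilon\ll T^{-1/3}$ | $T\epsilon^2$ | $\frac12\lvert u\rvert_I^2$ |
| (ii) | $\epsilon=T^{-1/3}$ | $T^{1/3}$ | $\min_{t\ge0}\{\frac12\lvert u-t\rho_0\rvert_I^2+K\sqrt t\}$ |
| (iii) | $\epsilon\gg T^{-1/3}$ | $\sqrt{T\epsilon}$ | $K\sqrt t$ if $u=t\rho_0$ with $t\ge0$, and $\infty$ otherwise |

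*Proof.* Now $s_n=o(\sqrt T)$, so $\hat\rho_n-\rho_0$ is negligible by the upper bound of Theorem 2.3. The projection in (2.10) can therefore be dropped. By (2.3) and Lemma 2.1,
$$(\hat\rho_n-\rho_0)/\epsilon=I^{-1}\big(M_n+W_n(\nu)\mathbf e\big)/\epsilon+o_e(1).$$
By contraction and (1.3), it suffices to prove the LDP for $(M_n,W_n(\nu))/\epsilon$ with rate function
$$\tfrac12m^\top I^{-1}m+\nu\sqrt{2y},\qquad m\in\mathbb R^2,\ y\ge0,$$
restricted to $y=0$ in case (i) and to $m=0$ in case (iii). The pair is exponentially tight, so estimates for small balls suffice. Case (iii) follows at once from Lemma 2.1, (2.7) and (2.9).

In the other two cases $s_n=T\epsilon^2$. We first separate the two sums. Let $M_n^\circ$ consist of the terms of $M_n$ with $\chi_j=0$, and let $W_n^\circ$ consist of the terms of $W_n(\nu)$ with $\chi_j=1$.

- The variable $(M_n-M_n^\circ)/\epsilon$ is negligible. Indeed, (2.5) holds for $M_n-M_n^\circ$ with $\operatorname{tr}\Gamma_n$ replaced by the exponentially small variable $2T^{-1}\sum\chi_j/v_j$, and $t$ may be any fixed multiple of $\epsilon$.
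- The variable $(W_n(\nu)-W_n^\circ)/\epsilon$ is negligible. Indeed, when $\chi_j=0$ the first bound in (2.4) holds for every fixed $k$.

Given $m$, put $l=I^{-1}m$ and define
$$\vartheta_j:=\epsilon(1-\chi_j)\,l^\top g_j\,\mathbf 1\Big\{\sum_{i\le j}v_i|g_i|^2\le(1+\operatorname{tr}I)T\Big\},\qquad\frac{d\tilde{\mathbb P}}{d\mathbb P}:=\exp\sum\{\vartheta_j\xi_j-\psi_j(\vartheta_j)\}.$$
By (1.5), this density has second moment at most $e^{Cs_n}$. Exponentially small variables therefore remain so under $\tilde{\mathbb P}$. Since $\psi_j(\vartheta_j)=\frac12v_j\vartheta_j^2(1+O(\epsilon))$, we have
$$s_n^{-1}\log\frac{d\tilde{\mathbb P}}{d\mathbb P}=l^\top M_n^\circ/\epsilon-\tfrac12l^\top Il$$
up to an exponentially small error. Let $G_n$ be the event that $(M_n^\circ,W_n^\circ)/\epsilon$ lies within $\delta$ of $(m,y)$. Then
$$\mathbb P(G_n)=\exp\big\{-s_n\big(\tfrac12m^\top I^{-1}m+O(\delta)\big)\big\}\,\tilde{\mathbb P}(G_n)+O(e^{-cT}).$$

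The change of measure affects neither $Z_0$ nor the transitions with $\chi_j=1$. Hence (2.7) holds under $\tilde{\mathbb P}$, and the proofs of Lemma 2.1(1) and (2.9) apply to $W_n^\circ$ under $\tilde{\mathbb P}$. Under this measure $\xi_j$ has conditional mean $v_j\vartheta_j(1+O(\epsilon))$ and conditional variance $O(v_j)$. Thus $M_n^\circ/\epsilon\to Il=m$ in $\tilde{\mathbb P}$-probability, and in case (ii) the same holds after conditioning on the event used in (2.9).

It follows that $\tilde{\mathbb P}(G_n)\to1$ if $y=0$. In case (ii) with $y>0$, both the upper and the lower limit of $s_n^{-1}\log\tilde{\mathbb P}(G_n)$ tend to $-\nu\sqrt{2y}$ as $\delta\downarrow0$. In the remaining situations $G_n$ is negligible for small $\delta$. ∎

Let $\sigma_\alpha^2:=\alpha_0(2\alpha_0-\gamma_0)/\beta_0$ be the asymptotic variance of $\sqrt T(\hat\alpha_n-\alpha_0)$, and let $K_*:=\{2\nu^3\beta_0/(\nu-1)\}^{1/4}$. For $x>0$, case (ii) gives
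$$T^{-1/3}\log\mathbb P\Big(\frac{\sqrt T(\hat\alpha_n-\alpha_0)}{\sigma_\alpha}\ge xT^{1/6}\Big)\to-\min_{0\le z\le x}\Big\{\frac{(x-z)^2}2+K_*\sqrt z\Big\}.$$
The minimum equals the Gaussian value $x^2/2$ if and only if
$$x\le\min_{z>0}\big(K_*z^{-1/2}+z/2\big)=\tfrac32K_*^{2/3}.$$
This is the threshold (1.2).

For the diffusion parameter, no condition on $h$ is needed.

**Theorem 2.5.** *Let $\gamma\in\Theta_\gamma$. If $\gamma>\gamma_0$, then*
$$\frac1{\sqrt n}\log\mathbb P(\hat\gamma_n\ge\gamma)\to-\sqrt{\frac{2\bar\alpha}{\gamma_0}\Big(\frac\gamma{\gamma_0}-1\Big)}.$$
*If $\gamma<\gamma_0$, then $\mathbb P(\hat\gamma_n\le\gamma)\le e^{-cn}$ for some $c>0$.*

*Proof.* The function $S_n(a):=n^{-1}\sum\xi_j^2/v_j(a)=1+Q_n(a)+O(\tau_n)$ is decreasing in $a$. By (2.2) and Minkowski's inequality,
$$\sqrt{\kappa_n(\rho)}=(1+O(h))\sqrt{S_n(\alpha)}+O(\sqrt{\tau_n}).$$
Choose $\bar\rho\in\overline\Theta_\rho$ with first coordinate $\bar\alpha$. Since $n^{-1}\sum\log(\tilde v_j/v_j)=O(\tau_n)$, the inequality $\mathbb H_n(\hat\theta_n)\ge\mathbb H_n(\bar\rho,\hat\gamma_n)$ implies $\kappa_n(\hat\rho_n)\le(1+O(h))\kappa_n(\bar\rho)+O(\tau_n)$. Together with $S_n(\hat\alpha_n)\ge S_n(\bar\alpha)$, this gives
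$$\sqrt{\kappa_n(\hat\rho_n)}=(1+O(h))\sqrt{S_n(\bar\alpha)}+O(\sqrt{\tau_n}).$$
The function (2.1) is unimodal in $\kappa$. By Lemma 1.3, outside an event of probability at most $e^{-cn}$, the estimator $\hat\gamma_n$ is therefore within any fixed $\delta$ of the point of $\overline\Theta_\gamma$ nearest to $\gamma_0(1+Q_n(\bar\alpha))$.

Apply Lemma 1.1 and (2.4) with $x=yn$, $V=Cn$ and $t=k/\sqrt x$. For every $k<\sqrt{\bar\alpha}$ we get
$$\mathbb P(Q_n(\bar\alpha)\ge y)\le Ce^{-k\sqrt{yn}},\qquad\mathbb P(Q_n(\bar\alpha)\le-y)\le e^{-cn}.$$
Conversely, given $E_n(\sqrt{\bar\alpha yn})$, the first summand of $Q_n(\bar\alpha)$ tends to $y$, and the rest is centered with variance $O(1/n)$. Since $\log(1/h)\le\log n$, (2.7) gives the matching lower bound. ∎

### 2.3. One-step estimators

The initial estimator $\hat\theta_{0,n}$ of [4], which follows [16], consists of the minimizer $\hat\rho_{0,n}$ of $\sum(X_{t_j}-\mu_{j-1}(\rho))^2$ and the root $\hat\gamma_{0,n}$ of $\partial_\gamma\mathbb H_n(\hat\rho_{0,n},\gamma)=0$. The Newton–Raphson estimator and the drift part of the scoring estimator are
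$$\hat\theta_n^{\rm NR}=\hat\theta_{0,n}-\big(\partial_\theta^2\mathbb H_n\big)^{-1}\partial_\theta\mathbb H_n,\qquad\hat\rho_n^{\rm S}=\hat\rho_{0,n}+T^{-1}I(\hat\theta_{0,n})^{-1}\partial_\rho\mathbb H_n,$$
with the derivatives evaluated at $\hat\theta_{0,n}$. Neither has exponential tails.

**Proposition 2.6.** *Assume that $\log(1/h)=o(\sqrt T)$. For all $t,\delta>0$, the event*
$$\big|\hat\rho_n^{\rm S}-(1+t)\rho_0\big|<\delta,\qquad\Big|\hat\rho_n^{\rm NR}-\Big(1+\frac t{1+2t}\Big)\rho_0\Big|<\delta$$
*has probability at least $\exp\{-(1+o(1))K\sqrt{tT}\}$.*

*Proof.* Take $\epsilon=1$ and $y=K\sqrt t$. All limits below are in $\mathbb P'$-probability.

We first show that $\hat\theta_{0,n}\to\theta_0$. The generator acts on polynomials with eigenvalues $0,-\beta_0,-2\beta_0,\dots$, so
$$\big|\mathbb E(X_s^k\mid X_0=x)-\mathbb EX_0^k\big|\lesssim e^{-\beta_0s}(1+x^k),\qquad k\le4.$$
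Under $\mathbb P'$ we have $X_{t_1}\lesssim h\sqrt T$, and hence $n^{-1}\sum\mathbb E'X_{t_j}^4\lesssim1+h^4T=o(T)$. Bounding covariances by the same inequality shows that $n^{-1}\sum X_{t_{j-1}}^k\to\mathbb EX_0^k$ for $k=1,2$. Also,
$$T^{-1}\sum X_{t_{j-1}}^k\big(X_{t_j}-\mu_{j-1}(\rho_0)\big)\to0,\qquad k=0,1,$$
because the first summand tends to zero and the rest is centered with variance $o(1)$. The normal equations now give $\hat\rho_{0,n}\to\rho_0$, and Lemma 2.2 gives $\hat\gamma_{0,n}\to\gamma_0$.

By Lemma 2.2 and (2.9), $T^{-1}\partial_\rho\mathbb H_n\to y^2\mathbf e/(2\nu^2)=tI\rho_0$. This identifies the limit of $\hat\rho_n^{\rm S}$.

Differentiating (2.6) and using (2.2), we obtain
$$-\frac\kappa T\partial^2_{(a,b)}\mathbb H_n=\Gamma_n+\frac1T\sum\frac{\xi_j^2}{\tilde v_j^3}\,\mathbf e\mathbf e^\top+O(R_n+h|\Gamma_n|)\to I':=I+\frac{y^2}{\nu^3}\mathbf e\mathbf e^\top.$$
Here the terms with $j\ge2$ vanish in the limit by Lenglart's inequality, since their compensator is $O(R_n)$. At $\hat\theta_{0,n}$ we also have $\partial_\kappa\mathbb H_n=0$ and $\partial_\kappa^2\mathbb H_n=-n/(2\kappa^2)$, while $T^{-1}\partial_\kappa\partial_{(a,b)}\mathbb H_n$ is bounded in probability. Return to the coordinates $\theta$, and put $D_n=\operatorname{diag}(\sqrt T,\sqrt T,\sqrt n)$. Since $h\sqrt{n/T}\to0$,
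$$-D_n^{-1}\partial_\theta^2\mathbb H_nD_n^{-1}\to\operatorname{diag}(I',1/8).$$
The Newton–Raphson drift increment thus tends to $tI'^{-1}I\rho_0$. This equals $t\rho_0/(1+2t)$, because $I'\rho_0=(1+2t)I\rho_0$. The claim follows from (2.7). ∎

### 2.4. Explicit estimator with optimal exponents

The slow decay is due to the GQLF and not to discrete sampling. With $A_n$ and $B_n$ from (1.7), define $\check\theta_n=(\check\rho_n,\check\gamma_n)$ by
$$\check\gamma_n:=\frac4T\sum\big(\sqrt{X_{t_j}}-\sqrt{X_{t_{j-1}}}\big)^2,\qquad\check\beta_n:=\frac{\check\gamma_nB_n}{2(A_nB_n-1)},\qquad\check\alpha_n:=A_n\check\beta_n.$$
Let $\theta_n'$ be any estimator with $\sqrt T(\theta_n'-\theta_0)=O_p(1)$, such as a one-step estimator under the assumptions of [4]. Put $\delta_n:=1/\log\min(T,1/h)$, and
$$\tilde\theta_n:=\begin{cases}\theta_n'&\text{if }|\theta_n'-\check\theta_n|\le\delta_n,\\ \check\theta_n&\text{otherwise.}\end{cases}$$
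Finally, let $\mathcal K_2(\gamma):=\frac12\{\gamma/\gamma_0-1-\log(\gamma/\gamma_0)\}$ for $\gamma>0$, and $\mathcal K_2:=\infty$ otherwise.

**Theorem 2.7.** *Assume only that $h\to0$, $T\to\infty$ and $\nu>1$.*

1. *$\mathbb P(\tilde\theta_n=\theta_n')\to1$.*
2. *Both $\check\rho_n$ and $\tilde\rho_n$ satisfy the LDP with speed $T$ and rate function $\mathcal K_1$. If $\nu\ge3/2$, both $\check\gamma_n$ and $\tilde\gamma_n$ satisfy the LDP with speed $n$ and rate function $\mathcal K_2$.*
3. *These exponents are optimal. Let $\delta>0$. If an estimator $\rho_n$ is consistent at $(\rho,\gamma_0)$ with $\rho\in\mathcal D$, then*
$$\liminf T^{-1}\log\mathbb P(|\rho_n-\rho|<\delta)\ge-\mathcal K_1(\rho).$$
*If an estimator $\gamma_n$ is consistent at $(\alpha_0\gamma/\gamma_0,\beta_0,\gamma)$, then*
$$\liminf n^{-1}\log\mathbb P(|\gamma_n-\gamma|<\delta)\ge-\mathcal K_2(\gamma).$$

The function $\mathcal K_1$ is the continuous-time rate of [8, Lemma 3.1] in other coordinates, and $\mathcal K_2$ is the rate for realized variance in [7]. The new point is that both are attained in the discretely observed CIR model with no condition on the mesh.

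*Proof.* *Step 1: concentration and part 1.* Let $m_j=\lambda_j+\nu$ and $\zeta_j=\sqrt{Z_j}-\sqrt{m_j}$. If $|\zeta_j|\ge x$, then $|\xi_j|\ge\max(x\sqrt{m_j},x^2)$. By (1.5), this has conditional probability at most $2e^{-cx^2}$. Squaring $\xi_j=2\sqrt{m_j}\,\zeta_j+\zeta_j^2$ then gives $\mathbb E^{j-1}\zeta_j^2=\frac12+O(v_j^{-1/2})$. Also $(\sqrt{m_j}-\sqrt{Z_{j-1}})^2\lesssim v_j^{-1}+h^2v_j$, so that
$$\sqrt{\check\gamma_n/\gamma_0}=(1+O(h))\Big(\frac2n\sum\zeta_j^2\Big)^{1/2}+O(\sqrt{\tau_n}).$$
Bernstein's inequality for martingales and Lemma 1.3 yield
$$\mathbb P(|\check\gamma_n-\gamma_0|>\delta)\le e^{-cn},\qquad\check\gamma_n-\gamma_0=O_p(\sqrt h).\tag{2.12}$$

Itô's formula for $X$ and $\log X$ shows that the time averages of $X$ and $1/X$ converge at rate $\sqrt T$. For $0<s<\min(1,\nu-1)$ we have $\mathbb E|X_0^{-1}-(X_0+\eta)^{-1}|\le\eta^s\,\mathbb EX_0^{-1-s}$. With (1.8) and (2.12), this gives $\check\theta_n-\theta_0=O_p(T^{-1/2}+h^c)=o_p(\delta_n)$, which proves part 1.

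Since always $|\tilde\theta_n-\check\theta_n|\le\delta_n$, it suffices to prove part 2 for $\check\theta_n$.

*Step 2: upper bounds.* We have $\check\rho_n=(\check\gamma_n/\gamma_0)\rho_n^\circ$ and $T=o(n)$. The upper bound for $\check\rho_n$ therefore follows from Lemma 1.2 and (2.12).

Put $\Psi(u)=\sqrt{2\pi u}\,e^{-u}\mathsf I_{\nu-1}(u)$. By (1.4), the chain $\sqrt{Z_j}$ has transition density
$$\pi^{-1/2}\Big(\frac{r'}{\sqrt q\,r}\Big)^{\nu-1/2}e^{-(r'-\sqrt q\,r)^2}\,\Psi(2\sqrt q\,rr').\tag{2.13}$$
If $\nu\ge3/2$, then $\mathsf I_{\nu-1}\le\mathsf I_{1/2}$, and so $\Psi\le1$. Moreover,
$$(1-q)r_0^2+\sum(r_j-\sqrt q\,r_{j-1})^2\ge(1-\sqrt q)(r_0^2+r_n^2)+\sqrt q\sum(r_j-r_{j-1})^2.$$
The powers in (2.13) telescope. Hence the joint density of $(\sqrt{Z_0},\dots,\sqrt{Z_n})$ is at most
$$e^{CT}f(r_0)f(r_n)\prod_j\pi^{-1/2}e^{-\sqrt q\,(r_j-r_{j-1})^2},\qquad f(r):=r^{\nu-1/2}e^{-(1-\sqrt q)r^2}.$$
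Both $\sup f$ and $\int f$ are $O(h^{-C})$. The law of the increments of $\sqrt{Z_j}$ is therefore bounded by $e^{o(n)}$ times that of $n$ independent $N(0,1/(2\sqrt q))$ variables. Cramér's theorem for chi-square variables gives the upper bound for $\check\gamma_n$.

*Step 3: lower bounds.* We use Bahadur's argument [1]. For equivalent laws $P$ and $Q$ and any event $G$,
$$P(G)\ge e^{-x}\{Q(G)-Q(\log dQ/dP>x)\}.$$
It therefore suffices to find the limit of the normalized log-likelihood ratio under the alternative.

For the alternative $(\rho,\gamma_0)$, the laws of the paths on $[0,T]$ are equivalent, since neither process reaches zero (see [15]). By Girsanov's formula and the ergodic theorem, the log-likelihood ratio divided by $T$ tends to $\mathcal K_1(\rho)$.

The second alternative is the law of $kX$ with $k=\gamma/\gamma_0$. By (2.13), the log-likelihood ratio of the sample is distributed under this alternative as
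$$O_p(1)+\sum\Big\{(k-1)\big(\sqrt{Z_j}-\sqrt{\lambda_j}\big)^2-\tfrac12\log k+\log\frac{\Psi(u_j)}{\Psi(ku_j)}\Big\},\qquad u_j=2\sqrt{\lambda_jZ_j}.$$
The function $\log\{\Psi(u)/\Psi(ku)\}$ is bounded and vanishes at infinity. The sequence $u_j$ is stationary, and $u_1\to\infty$ in probability. By Step 1, $n^{-1}\sum(\sqrt{Z_j}-\sqrt{\lambda_j})^2\to\frac12$. So the display divided by $n$ tends to $\mathcal K_2(\gamma)$.

This proves part 3. Since $\check\theta_n$ is consistent whenever $2\alpha>\gamma$, it also gives the lower bounds in part 2. ∎

**Remark 2.8.**

1. The term $W_n$ arises from differentiating the correction $\alpha\ell_\beta/2$ in the conditional variance. It is $o_p(T^{-1/2})$, which is why the central limit theorem does not see it. Beyond errors of order $T^{-1/3}$, it alone determines the rate function.
2. The exponent in Theorem 2.5 depends on the parameter space through $\bar\alpha$. A transition large enough to move $\hat\gamma_n$ outweighs all the information about the drift, and the GQLF accommodates it by raising $\alpha$ as far as $\Theta$ allows.
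3. Some cases remain open. For the one-step estimators only lower bounds are proved. For $1<\nu<3/2$ we obtain (2.12), but not the exact exponent of $\check\gamma_n$. The case $\nu\le1$ is not treated.

## 3. Numerical illustration

The simulations in [4] use $\theta_0=(3,1,1)$, so that $\nu=6$ and $K=6/\sqrt5$. For this value, (1.1) says that overestimating $\alpha$ by 20% has probability $\exp\{-(1.44+o(1))\sqrt T\}$, provided that $1.2\rho_0\in\Theta_\rho$. The threshold (1.2) is approximately $3.15\,T^{1/6}$:

| $T$ | 50 | 500 | 1000 | 2000 |
|---|---|---|---|---|
| Threshold, in standard deviations | 6.1 | 8.9 | 10.0 | 11.2 |

These numbers are evaluations of the limit formulas, not simulation results, and they ignore lower-order terms such as $\log(1/h)$. They indicate that the effect lies well beyond the reach of 1000 replications, which is consistent with the nearly normal histograms in [4].
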